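# ABOVE THE DIAGONAL: WHAT $K$ SURVIVAL INTERVALS REVEAL ABOUT $M$ EFFECT MODES

Claude

*Autonomous unpublished manuscript*

## Abstract

A survival model with $K$ time intervals is normally allowed at most $K$ temporal modes per covariate effect. We ask whether this limit belongs to the data or only to the model. Suppose events are recorded by interval, while the log-hazard has an unknown $r$-Hölder baseline, $M$ cosine effect modes and $d$ continuous covariates. For nondegenerate effects, we prove that the continuous-time hazard is identified exactly when $M\le\kappa(K+1)$, where $\kappa$ is the degree of the curve traced by the effects. For generic effects with $d\ge2$, two intervals therefore suffice for every $M\ge2$. We then determine the minimax rates for the effects and the hazard, uniformly in $K\ge3$ and including logarithmic factors. Exactly $Md-2$ of the $Md$ effect parameters are root-$n$ estimable on every grid. The other two reach that rate if and only if $K\gtrsim n^{1/(2r+2)}$. For Sobolev effects, we find a third critical scale between the known oracle scales for $M$ and $K$.

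## 1 Introduction

Discrete-time survival models learn from the interval in which each event occurs. Anonymous (2027) organises them by the interval count $K$ and the number $M$ of cosine modes available to the covariate effects. This gives a triangle $1\le M\le K$. With exact event times, baseline regularity $r$ and effect regularity $s$, that work obtains the oracle scales $K^\star\asymp n^{1/(2r+1)}$ and $M^\star\asymp(n/d)^{1/(2s+1)}$.

The triangle ends at $M=K$ because a step function on $K$ intervals has only $K$ values. In registries and scheduled follow-up, however, the grid belongs to the data, while the hazard evolves continuously. What lies above the diagonal? That is, how many effect modes can $K$ interval labels reveal, and how accurately?

Counting one effect vector per interval gives the wrong answer. As a function of the covariates, an interval's cumulative hazard is the Laplace transform of a measure on the arc that the effect vector travels during that interval. The labels therefore reveal the whole arc, which we call the *shape*. They say much less about the *clock*, which specifies when each point of the arc is visited.

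Our contributions are as follows:

- We find the exact identification boundary $M\le\kappa(K+1)$.
- We prove matching upper and lower rates for the effects and the hazard, from three intervals to arbitrarily fine grids.
- We show that grouping slows exactly two effect parameters, whatever $M$ and $d$ are.
- We determine the grid size needed to estimate Sobolev effects at the exact-time rate.

## 2 Background and Related Work

### 2.1 Interval labels from a continuous-time hazard

On the horizon $[0,1]$, let the event time $T$ have log-hazard
$$\eta(t,Z)=a(t)+b(t)^\top Z,\qquad Z\in\mathbb R^d, \tag{1}$$
and survival function $S(t\mid Z)$. Put $\tau_j=j/K$ and $I_j=(\tau_{j-1},\tau_j]$. Status is checked at the grid points until a censoring time $T^c$. For each of $n$ independent subjects, we observe $Z$ and the *labels*
$$R_j=\mathbf 1\{T>\tau_{j-1},\,T^c\ge\tau_j\},\qquad D_j=R_j\mathbf 1\{T\le\tau_j\}.$$
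When censoring occurs at grid points, these are the data used by the native likelihoods of Nnet-survival, DeepHit and MTLR.

The law of $(Z,T^c)$ is fixed and unknown. With $Q=[-1,1]^d$ and some $c_0>0$, we assume:

1. $T\perp T^c\mid Z$, and $\Pr(T^c\ge1\mid Z)\ge c_0$ on $Q$.
2. The law of $Z$ dominates $c_0$ times Lebesgue measure on $Q$, and $\mathbb E e^{c_0|Z|^2}\le2$.

Gaussian covariates are included. Under these conditions,
$$\Pr(D_j=1\mid R_j=1,Z=z)=1-e^{-\Lambda_j(z)},\qquad \Lambda_j(z)=\int_{I_j}e^{\eta(t,z)}dt. \tag{2}$$
Following Anonymous (2027), we score hazard estimates by their excess continuous right-censored negative log-likelihood $\mathcal E$.

### 2.2 Grouped durations and time-varying effects

For constant $b$, grouping leaves a regular parametric model for the effects (Prentice & Gloeckler, 1978). Sueyoshi (1995) relates binary-response models for grouped durations to their underlying hazards. Classical theory for time-varying effects uses exact times (Zucker & Karr, 1990; Murphy & Sen, 1991). Tang et al. (2012) find a critical grid size $n^{1/3}$ for current-status data without covariates.

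The closest identification results concern mixed proportional hazards, where covariate variation traces out the Laplace transform of a frailty distribution (Ridder, 1990; Brinch, 2011). We borrow this principle, with time inside an interval playing the role of frailty. Those results identify the integrated baseline at the observation times. Ours also recover it between them.

Root-$n$ recovery of an algebraic support from moments appears in González-Sanz et al. (2025), for additive Gaussian noise. Logarithmic rates for support endpoints are familiar from deconvolution (Goldenshluger & Tsybakov, 2004). Our lower bounds use the moment-matching method (Lepski et al., 1999; Wu & Yang, 2020). To our knowledge, neither the identification boundary nor the minimax rates were known for model (1) on a common grid.

## 3 The Temporal-Basis Family Above the Diagonal

Let $\mu_j$ be the image under $b$ of the measure $e^{a(t)}dt$ on $I_j$. Then
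$$\Lambda_j(z)=\int e^{w^\top z}\,d\mu_j(w). \tag{3}$$
A compactly supported measure is determined by its Laplace transform on $Q$. Two hazards therefore give the same label distribution exactly when all their $\mu_j$ agree. This has a consequence that does not depend on any basis.

**Proposition 1 (Only the clock is lost).** *Let $K\ge2$. Consider two hazards with continuous baselines and continuous, injective effects. They give the same label distribution if and only if $\widetilde S(t\mid z)=S(\psi(t)\mid z)$ for an increasing homeomorphism $\psi$ that fixes the grid points.*

*Proof.* See Appendix B.1.

We now restrict $b$ to the first $M$ continuous cosine modes, allowing $M>K$. Since $\cos(\pi mt)$ is a polynomial of degree $m$ in $x(t)=\cos\pi t$, this means
$$b(t)=B(x(t)),\qquad B\in\mathbb R[x]^d,\qquad \deg B\le M-1.$$

By the polynomial form of Lüroth's theorem (Schinzel, 2000, Chapter 1), every nonconstant $B$ factors as $B=B^\circ\circ q$. Here $q$ is a scalar polynomial, and the polynomial map $B^\circ$ has a rational left inverse. The *curve degree* $\kappa=\deg B^\circ$ is the degree of the algebraic curve traced by $B$.

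Call $B$ *regular* if:

- $\deg B=M-1\ge1$;
- the vector $B'$ has no complex zero;
- $B(y)\ne B(x)$ whenever $x\in[-1,1]$ and $y\in\mathbb C\setminus\{x\}$.

The first two conditions imply $\kappa=M-1$ and are generic for $d\ge2$. Regular effects form a nonempty open set for $d\ge2$ and are generic for $d\ge3$ (Appendix B.3). Every nonconstant effect with $M=2$ is regular, even when $d=1$.

## 4 Statistical Geometry of Interval Labels

We first locate the identification boundary and then determine the attainable accuracy. Throughout, $d$ is fixed, and in Theorems 3 and 4 so is $M$.

### 4.1 The identification boundary

**Theorem 2 (Exact boundary).** *Let $K\ge2$, let $a$ be continuous, and suppose $B'\ne0$ on $[-1,1]$. The labels identify $(a,B)$ among all pairs with a continuous baseline and at most $M$ modes if and only if*
$$M\le\kappa(K+1).$$

*Proof.* See Appendix B.2.

Effects that move along a straight line have $\kappa=1$, so the diagonal is correct for them up to one mode. Curvature multiplies the allowance. When $\kappa=M-1$, two intervals identify every mode and the entire baseline function. Under proportional hazards, in contrast, only the $K$ interval integrals of $e^a$ are identified.

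### 4.2 Minimax rates on every grid

Fix $r\in(0,1]$ and $H>0$. Let $\mathcal H$ contain the baselines with $|a|\le H$ and $|a(t)-a(u)|\le H|t-u|^r$. Define
$$L=1+\frac{\log n}{\log(K\log n)}.$$

**Theorem 3 (Minimax rates).** *Let $\mathcal B$ be a compact set of regular effects with nonempty interior. For all sufficiently large $n$, uniformly in $K\ge3$,*
$$\inf_{\widehat b}\sup_{\mathcal H\times\mathcal B}\mathbb E\|\widehat b-b\|_2\asymp\rho_{n,K}:=\frac1{\sqrt n}+\frac1{(nK^{r+1})^{1/3}}+\frac1{K^{r+2}L^{2r+2}}, \tag{4}$$
$$\inf_{\widehat\eta}\sup_{\mathcal H\times\mathcal B}\mathbb E\,\mathcal E(\widehat\eta)\asymp n^{-2r/(2r+1)}+(KL)^{-2r}. \tag{5}$$
*The infima range over all estimators based on the covariates and labels.*

*Proof.* See Appendices D.4 and D.5.

Equation (5) replaces the piecewise-constant grid error $K^{-2r}$ by $(KL)^{-2r}$. Each recorded interval is thus worth about $L$ intervals. This gain diverges when $K=n^{o(1)}$ and is bounded on polynomially fine grids.

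The effect rate has three regimes:

| Grid size | Minimax effect error |
|---|---|
| $3\le K\le n^{1/(2r+5)}$ | $K^{-r-2}L^{-2r-2}$ |
| $n^{1/(2r+5)}\le K\le n^{1/(2r+2)}$ | $(nK^{r+1})^{-1/3}$ |
| $K\ge n^{1/(2r+2)}$ | $n^{-1/2}$ |

For fixed $K$, the rate is $(\log\log n/\log n)^{2r+2}$. The middle regime arises because cosine effects move slowly near the ends of follow-up. End windows of length $u$ have grouping bias $uK^{-r-1}$ and noise $(nu)^{-1/2}$, and the rate balances the two.

### 4.3 Shape and clock

An affine substitution $B\mapsto B\circ\ell$ preserves both the mode count and the algebraic curve. Its two parameters account for the entire loss in (4).

**Theorem 4 (Exactly two slow parameters).** *Every regular $B_*$ has a neighbourhood $\mathcal U$ with smooth coordinates $(B^\sharp,\ell_B)\in\mathbb R^{Md-2}\times\mathbb R^2$, where $B=B^\sharp\circ\ell_B$ and $\ell_B$ is affine. Over $\mathcal H\times\mathcal U$:*

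1. *The shape $B^\sharp$ can be estimated with expected error $O(n^{-1/2})$, uniformly in $K\ge1$.*
2. *Let $\varphi(B)$ be a smooth scalar parameter whose derivative at $B_*$ is nonzero in some direction $(\alpha+\beta x)B_*'(x)$. For $K\ge3$, its minimax expected error has order $\rho_{n,K}$.*

*Proof.* See Appendices D.2, D.4 and D.5.

The first statement includes $K=1$. Locally, one binary outcome per subject estimates all but two effect parameters at the parametric rate.

### 4.4 A third critical scale

Let $\mathcal W^s$ contain the effects whose cosine coefficients satisfy $\sum_{m\ge0}(1+m)^{2s}|\gamma_m|^2\le H^2$. No condition is now imposed on the curve.

**Theorem 5 (Sobolev effects).** *Fix $s\ge1$ and $\epsilon_0>0$. For large $n$, uniformly in $K\ge n^{\epsilon_0}$,*
$$\inf_{\widehat b}\sup_{\mathcal H\times\mathcal W^s}\mathbb E\|\widehat b-b\|_2\asymp n^{-s/(2s+1)}+K^{-\min(s,\,r+1)}. \tag{6}$$

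*Proof.* See Appendix D.6.

The exact-time rate is therefore attainable precisely when
$$K\gtrsim K^\dagger=n^{s/\{(2s+1)\min(s,\,r+1)\}}.$$
For $s\le r+1$, this is the scale $M^\star$. For $s>r+1$, we have $M^\star\ll K^\dagger\ll K^\star$. Once times are grouped, a rough baseline limits every estimator of a smooth effect.

## 5 Worked Examples

These examples are consequences of the theorems. We report no simulations.

The finite-rank truth of Anonymous (2027) assigns cosine modes $0,\dots,7$ to eight Gaussian covariates. One coordinate of $B$ is proportional to $x$ and another has degree seven. Hence $B$ is regular for $M=8$, with $\kappa=7$. Two intervals identify this hazard among all models with $M\le21$, and identification fails at $M=22$. With $M=8$ and an unknown Lipschitz baseline, 62 of the 64 effect parameters are locally root-$n$ estimable on any grid. The last two require $K\gtrsim n^{1/4}$.

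For $r=1/2$ and $s=2$, the three scales are $M^\star\asymp n^{1/5}$, $K^\dagger=n^{4/15}$ and $K^\star\asymp n^{1/2}$.

## 6 Conclusion

Interval labels can identify far more than $K$ effect modes. The limit is the product of $K+1$ and the degree of the effect curve. Accuracy follows a different rule, since even two modes need a polynomially fine grid for root-$n$ estimation. Both facts arise because the labels measure the path of the effects precisely and their timing only weakly.

## A Scope and Limitations

Recovery inside an interval relies on continuous covariates and on the log-linear form (1). It need not survive misspecification or a learned encoder. The fixed-grid rates are logarithmic, so they do not justify discarding exact times.

Constants depend on $d$, $M$ and the parameter classes, and the estimators use knowledge of those classes. Our baseline class is Hölder, whereas Anonymous (2027) uses a Sobolev class. For $K=2$ we prove identification and the shape rate, but do not determine the clock rate.

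## B Identification

### B.1 Proof of Proposition 1

If $\mu_j=\widetilde\mu_j$, their supports $b(\bar I_j)$ and $\widetilde b(\bar I_j)$ agree. Thus $\psi=b^{-1}\circ\widetilde b$ is a homeomorphism preserving each $\bar I_j$. Since $K\ge2$, it is increasing and fixes the grid. It carries $e^{\widetilde a}dt$ to $e^adt$, so changing variables in the cumulative hazard gives the claim. Conversely, survival functions that agree on the grid give the same labels. □

### B.2 Proof of Theorem 2

Write $x_j=x(\tau_j)$ and $X_j=[x_j,x_{j-1}]$. Let $\mathsf R$ be a rational left inverse of $B^\circ$. Since $B'\ne0$ on $[-1,1]$, also $q'\ne0$ there.

**Step 1: Lift a competitor to the line.** Suppose $M\le\kappa(K+1)$ and $(\widetilde a,\widetilde B)$ has the same measures $\mu_j$. Then $\widetilde B$ traces the same arc as $B$, and $\mathsf R$ is defined at all but finitely many points of that arc. Hence $\widetilde q=\mathsf R\circ\widetilde B$ is a rational function with $B^\circ\circ\widetilde q=\widetilde B$.

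A finite pole of $\widetilde q$ would be a pole of $\widetilde B$. So $\widetilde q$ is a polynomial, and $\kappa\deg\widetilde q\le M-1$ gives $\deg\widetilde q\le K$. The measures $\mu_j$ have no atoms, so we may push them forward by $\mathsf R$. On each $I_j$, the image of $e^adt$ under $q\circ x$ therefore equals the image of $e^{\widetilde a}dt$ under $\widetilde q\circ x$.

**Step 2: Match the grid points.** Comparing supports gives $\widetilde q(X_j)=q(X_j)$. For $0<j<K$,
$$\widetilde q(x_j)\in q(X_j)\cap q(X_{j+1})=\{q(x_j)\}.$$
Next, $\widetilde q(x(t))=\widetilde q(1)+O(t^2)$. The first image measure thus gives mass at least $c\sqrt\delta$ to the $\delta$-neighbourhood of $\widetilde q(1)$. Since $(q\circ x)'\ne0$ on $(0,\tau_1]$, every point other than $q(1)$ has neighbourhood mass $O(\delta)$. Hence $\widetilde q(1)=q(1)$, and similarly at $-1$.

Both polynomials have degree at most $K$ and agree at $K+1$ points. So $\widetilde q=q$ and $\widetilde B=B$. Injectivity of $q\circ x$ then gives $\widetilde a=a$. These two steps do not use equal interval widths.

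**Step 3: Construct an alias above the boundary.** If $M>\kappa(K+1)$, put
$$\widetilde q=q+\epsilon\prod_{j=0}^K(x-x_j),\qquad \widetilde B=B^\circ\circ\widetilde q.$$
Then $\deg\widetilde B\le M-1$ and $\widetilde B\ne B$. For small $\epsilon\ne0$, the map $q^{-1}\circ\widetilde q$ is a smooth increasing diffeomorphism of $[-1,1]$ fixing every $x_j$.

Define $\psi$ by $q\circ x\circ\psi=\widetilde q\circ x$. It fixes the grid and is a smooth diffeomorphism, including at the ends. Indeed, near zero $\sin(\pi\psi/2)$ equals $\sin(\pi t/2)$ times a smooth positive function, and the other end is symmetric. With $\widetilde a=a\circ\psi+\log\psi'$, every $\Lambda_j$ is unchanged. □

### B.3 Regular effects

Since $q'$ divides $B'$, absence of complex zeros forces $q$ to be affine. For generic $(B_1,B_2)$, the derivatives are coprime. This plane curve then has a rational inverse, so it identifies only finitely many pairs $x\ne y$. A generic third coordinate separates those pairs.

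Openness follows because $\{B(y)-B(x)\}/(y-x)$ is nonzero on $[-1,1]\times\mathbb C$, with its leading term controlling large $|y|$. The map $(x,x^{M-1})$ is a regular example.

## C Notation and Polynomial Inequalities

Constants $c,C$ never depend on $n$, $K$ or the auxiliary degree $N$. The norm $\|p\|$ of a polynomial is the sum of its absolute coefficients. Put $\nu=M-1$. Inside time integrals, $x$ means $x(t)$.

**Risk.** With $u=\widehat\eta-\eta$, the excess risk is $\mathbb E\int_0^1\Pr(T\wedge T^c\ge t\mid Z)e^\eta(e^u-1-u)\,dt$. Since $e^u-1-u\ge(e^{u/2}-1)^2$,
$$c\int_Q\int_0^1(e^{\widehat\eta/2}-e^{\eta/2})^2\le\mathcal E(\widehat\eta)\le C\big(\|\widehat a-a\|_2^2+\|\widehat b-b\|_2^2\big). \tag{7}$$
The lower bound holds for any $\widehat\eta$. The upper bound holds for $\widehat\eta$ of the form (1) with bounded $\widehat a,\widehat b$.

**Grid geometry.** For $K\ge3$, we have $|X_j|\asymp\min(j,K+1-j)/K^2$, and $|x'|\le CK|X_j|$ on $I_j$. If $v\in[0,1]$ is an affine coordinate on $X_j$, then
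$$K\left|\frac{dt}{dv}\right|\asymp\begin{cases}1,&1<j<K,\\(1-v)^{-1/2},&j\in\{1,K\},\text{ with }v=1\text{ at the outer end.}\end{cases} \tag{8}$$

**Markov's inequality.** For a Jacobi weight $W$ on $[-1,1]$ and $\deg p\le N$, one has $\int|p'|W\le C_WN^2\int|p|W$ (Mastroianni & Totik, 2000). Write $\|p\|_{(j)}=\int_{I_j}|p(x)|dt$ and $P=p\circ x$. By (8),
$$\|p'\|_{(j)}\le \frac{CN^2}{|X_j|}\|p\|_{(j)},\qquad \sup_{I_j}|P|+\int_{I_j}|P'|\le CKN^2\|p\|_{(j)}. \tag{9}$$
Suppose $|\sigma|\le\vartheta|X_j|/N^2$ on $X_j$, with $\vartheta$ bounded. Applying (9) to each term of Taylor's formula gives
$$\begin{aligned}\int_{I_j}|p(x+\sigma)-p(x)|\,dt&\le C\vartheta\|p\|_{(j)},\\ \int_{I_j}|p(x+\sigma)-p(x)-\sigma p'(x)|\,dt&\le C\vartheta^2\|p\|_{(j)}.\end{aligned} \tag{10}$$

## D Proofs

### D.1 From labels to moments

**Lemma 6.** *Uniformly over bounded $(a,b)$ and $K\ge1$, there are estimators $\widehat\Lambda_j=\Lambda_j+\xi_j+\varrho_j$ on $Q$ such that the $\xi_j$ are martingale differences and, for deterministic $\phi$,*
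$$\mathbb E\langle\xi_j,\phi\rangle^2\le\frac{C\|\phi\|_2^2}{nK},\qquad \mathbb E\|\xi_j\|_2^2+\mathbb E\|\varrho_j\|_1\le\frac{C\log^dn}{nK}. \tag{11}$$

*Proof.* The function $p_j=1-e^{-\Lambda_j}$ is entire and bounded by $C/K$ on the polydisc of radius 8. Its Taylor polynomial of degree $\lceil\log n\rceil$ therefore has error at most $C/(Kn^2)$ on $Q$.

Let $\boldsymbol\phi$ be the orthonormal Legendre basis of that degree on $Q$. It has $O(\log^dn)$ elements and satisfies $|\boldsymbol\phi|^2\le C\log^{2d}n$. Define
$$\mathsf G_j=\frac1n\sum_{i:Z_i\in Q}R_{ij}\boldsymbol\phi(Z_i)\boldsymbol\phi(Z_i)^\top.$$
Then $\mathsf G_j\succeq\mathsf G_K$ and $\mathbb E\mathsf G_K\succeq2cI$. By the matrix Chernoff bound (Tropp, 2012), all $\mathsf G_j\succeq cI$ except with probability at most $C\log^dn\,\exp(-c'n/\log^{2d}n)\le Cn^{-2}$.

If $\mathsf G_j\succeq cI$, let $\widehat p_j$ be the least-squares fit of $D_{ij}$ on $\boldsymbol\phi(Z_i)$ among subjects with $R_{ij}=1$ and $Z_i\in Q$. Otherwise put $\widehat p_j=0$. Let $\xi_j^0$ be the same fit applied to $D_{ij}-p_j(Z_i)$.

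Condition on all covariates and censoring times, and on events through $\tau_{j-1}$. The coefficient vector of $\xi_j^0$ is then centred, with covariance at most $CI/(nK)$. Moreover, $\|\widehat p_j-p_j-\xi_j^0\|_2$ is at most $C/(Kn^2)$ when $\mathsf G_j\succeq cI$, and at most $C/K$ otherwise.

Take a smooth, compactly supported $\Psi$ equal to $-\log(1-p)$ near the possible range of $p_j$. Set $\widehat\Lambda_j=\Psi(\widehat p_j)$ and $\xi_j=\Psi'(p_j)\xi_j^0$. A second-order expansion proves (11). □

Let $\chi(z)=\prod_i\exp\{-1/(1-z_i^2)\}$ on $Q$, extended by zero. This standard bump satisfies $\|\partial^\alpha\chi\|_\infty\le(C|\alpha|)^{2|\alpha|}$. Put $\omega(w)=\int\chi(z)e^{w^\top z}dz>0$. For a polynomial $G$, integration by parts gives
$$m_j(G):=\int_{I_j}G(b)\,\omega(b)e^a\,dt=\int_Q\Lambda_j\,G(-\partial)\chi\,dz. \tag{12}$$
Define $\widehat m_j$ by substituting $\widehat\Lambda_j$. For two hazards, write $\Delta=\sum_j\|\Lambda_j-\widetilde\Lambda_j\|_{L^1(Q)}$. If $\deg G\le N$, then
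$$\sum_j|m_j(G)-\widetilde m_j(G)|\le(CN)^{2N}\|G\|\Delta. \tag{13}$$

### D.2 Algebra of the effect curve

Fix a regular $B_*$, and order the coordinates so that $\deg B_{*1}=\nu$. Let $\mathcal U$ be a closed ball around $B_*$, shrunk as needed.

Each $B\in\mathcal U$ has a unique factorisation $B=B^\sharp\circ\ell_B$ in which $\ell_B$ is affine and near the identity, and $B_1^\sharp$ has the same two leading coefficients as $B_{*1}$. Those coefficients determine the slope and then the intercept of $\ell_B$, smoothly in $B$. These are the coordinates of Theorem 4.

**Lemma 7 (Finitely many moments determine the shape).** *There is $N_0$ such that, on $\mathcal H\times\mathcal U$,*
$$\|B^\sharp-\widetilde B^\sharp\|\le C\max_{|\alpha|\le N_0}\Big|\sum_j(m_j-\widetilde m_j)(w^\alpha)\Big|.$$

*Proof.* **Step 1: Find equations for the curve.** For a shape $A$, let $y_1,\dots,y_\nu$ be the complex roots of $A_1(y)=w_1$. Let $F(w;A)$ be the coefficient vector of the form
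$$v\longmapsto\prod_{k=1}^\nu v^\top\{A(y_k)-w\}.$$
By symmetry in the roots, $F$ is a real polynomial in $(w,A)$. Also $F(A(x);A)=0$.

**Step 2: Show that the equations detect every change of shape.** Take $x\in[-1,1]$ with $B_{*1}'(x)\ne0$. Put $A=B_*$ and $w=B_*(x)+\epsilon V(x)$, where $V$ is a direction in shape space, so $\deg V_1\le\nu-2$.

The simple root near $x$ moves with velocity $g=V_1/B_{*1}'$. Its factor equals $\epsilon v^\top(gB_*'-V)(x)+o(\epsilon)$. By regularity, the other factors tend to nonzero linear forms.

If the derivative of $F$ in $\epsilon$ vanishes for all $x$, it follows that $V=gB_*'$. Since $B_*'$ has no complex zero, $g$ has no pole. Since $\deg V_1<\deg B_{*1}'$, we get $g=0$ and $V=0$. The derivative is therefore injective. By continuity, for shapes near $B_*$,
$$\|F(\widetilde A(\cdot);A)\|\ge c\|\widetilde A-A\|.$$

**Step 3: Test the moments.** Take $A=B^\sharp$, $\widetilde A=\widetilde B^\sharp$ and
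$$G(w)=F(w;A)^\top\{F(w;A)-F(w;\widetilde A)\}.$$
This polynomial has bounded degree, and $\|G\|\le C\|A-\widetilde A\|$. It vanishes on the first curve and equals $|F(w;A)|^2$ on the second. By equivalence of norms on polynomials of bounded degree, $\sum_j(\widetilde m_j-m_j)(G)\ge c\|A-\widetilde A\|^2$. Expanding $G$ in monomials finishes the proof. □

**Lemma 8 (Moments on the curve give moments in time).** *For each $B\in\mathcal U$ there is a polynomial $W_B$, of uniformly bounded degree and norm, with $W_B\ge c$ on a fixed neighbourhood of $[-1,1]$, such that the following holds. For every $p$ of degree at most $N$, where $N\ge1$, some polynomial $G_p$ satisfies*
$$G_p\circ B=pW_B,\qquad \deg G_p\le N+C,\qquad \|G_p\|\le C^N\|p\|.$$

*Proof.* Take $u,v\in\mathbb R^d$ with $\deg u^\top B=\nu$, and let $y_k$ be the roots of $u^\top B(y)=u^\top w$. By symmetry,
$$G_p^{u,v}(w)=\sum_kp(y_k)\prod_{l\ne k}v^\top\{B(y_l)-w\}$$
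is a real polynomial. It is bounded on $\mathbb C^d$ by $C^N\|p\|(1+|w|)^{N+C}$, so Cauchy's estimates control its degree and coefficients.

At $w=B(x)$, take $y_1=x$. Every term with $k\ne1$ vanishes, so $G_p^{u,v}(B(x))=p(x)G_1^{u,v}(B(x))$.

Given $x\in[-1,1]$, choose $u$ so that also $u^\top B_*'(x)\ne0$. The other roots then differ from $x$, and regularity provides $v$ with $G_1^{u,v}(B_*(x))\ne0$. By compactness and continuity, finitely many pairs $(u,v)$ serve a neighbourhood of $[-1,1]$ for all $B\in\mathcal U$. Set $G_p=\sum G_p^{u,v}G_1^{u,v}$ and $W_B=\sum(G_1^{u,v}\circ B)^2$. □

### D.3 Stability of the clock and baseline

**Lemma 9.** *There are $C_1,N_1$ with the following property. Let $K\ge3$ and $N\ge N_1$. If two hazards in $\mathcal H\times\mathcal U$ satisfy $\Delta\le(KN)^{-C_1N}$, then*
$$\|B-\widetilde B\|\le CK^{-r-2}N^{-2r-2},\qquad \|a-\widetilde a\|_2\le C(KN)^{-r}.$$

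*Proof.* **Step 1: Reduce to one dimension.** Put $\ell=\ell_B^{-1}\circ\ell_{\widetilde B}$, $\sigma(x)=\ell(x)-x$ and $\epsilon=\sup_{[-1,1]}|\sigma|$. Lemma 7 and (13) give $\|\widetilde B-B\circ\ell\|\le C\Delta$. Define
$$f=W_B(x)\omega(b)e^a,\qquad \widetilde f=W_B(\ell(x))\omega(\widetilde b)e^{\widetilde a}.$$
Both functions are uniformly $r$-Hölder in $t$ and bounded above and away from zero.

Let $\deg p\le2N$, and let $Y$ be either $X_j$ or $\ell(X_j)$. A Chebyshev expansion gives $\|p\|\le(CK^2)^{2N}\sup_Y|p|$. Apply (13) to $G_p$, and replace $\widetilde B$ by $B\circ\ell$ inside $G_p$. For large $C_1$, this yields
$$\left|\int_{I_j}p(x)f\,dt-\int_{I_j}p(\ell(x))\widetilde f\,dt\right|\le(KN)^{-10}\sup_Y|p|. \tag{14}$$
Since $x_1=-x_{K-1}\ge1/2$ and $\sigma$ is affine,
$$\epsilon\le2\max\{|\sigma(x_1)|,|\sigma(x_{K-1})|\}. \tag{15}$$

**Step 2: Locate the cutpoints roughly.** Let $\mathsf P_N$ be the Legendre polynomial. The polynomial $\{\mathsf P_N'/\mathsf P_N'(1)\}^2$ is at most one on $[-1,1]$ and at least one outside. Its integral over $[-1,1]$ is $4/\{N(N+1)\}$.

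Rescale it to $X_j$ for $j\in\{2,K-1\}$. These are interior intervals, so (8) and (14) give $|\ell(X_j)\setminus X_j|\le C|X_j|N^{-2}$. Rescaling to $\ell(X_j)$ bounds the reverse difference. For large $N$, the two intervals overlap and their endpoints differ by at most $C(KN)^{-2}$. By (15), $\epsilon\le C(KN)^{-2}$.

**Step 3: Compare the two sides of a cutpoint.** Let $N'=\lfloor\delta N\rfloor$, with $\delta\le1/2$ to be chosen. Define polynomials $J$ and $k$ by
$$J(\sin^2\theta)=\left(\frac{\sin N'\theta}{N'\sin\theta}\right)^8,\qquad k(v)=N'^2\int_v^1J.$$
On $[0,1]$, we have $0\le J\le C(1+N'^2v)^{-4}$ and $0\le k\le C(1+N'^2v)^{-3}$. Both are at least $c$ on $[0,N'^{-2}/2]$.

For $j=1,2$, let $v_j$ map $X_j$ affinely onto $[0,1]$ with $v_j(x_1)=0$. Let $p_j$ be $k\circ v_j$, normalised so that $\|p_j\|_{(j)}=1$. Its degree is at most $4N'$, and $p_1'\le0\le p_2'$ on the respective intervals.

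Put $h=1/(KN'^2)$. By (8), the normalising constant has order $h$, and
$$\int_{I_j}p_j(x)|t-\tau_1|\,dt\le Ch,\qquad \|p_j'\|_{(j)}\asymp K^2N'^2,\qquad \int_{I_j}|p_j'(x)||x-x_1|\,dt\le C.$$
By Jensen's inequality, $\int_{I_j}p_j(x)f\,dt=f(\tau_1)+O(h^r)$, and likewise for $\widetilde f$.

Set $\vartheta=\epsilon K^2N'^2$, which is at most $C\delta^2$ by Step 2. Equations (10) and (14) now give
$$f(\tau_1)-\widetilde f(\tau_1)=(-1)^j\beta_j\sigma(x_1)+O(h^r+\epsilon+\vartheta^2),\qquad j=1,2,$$
where $\beta_j=\int_{I_j}|p_j'(x)|\widetilde f\,dt\asymp K^2N'^2$.

Subtracting the two equations removes the unknown left side. Repeating at $\tau_{K-1}$ and using (15), we obtain
$$\vartheta\le C\{h^r+\vartheta/(KN')^2+\vartheta^2\},$$
with $C$ independent of $\delta$. Choose $\delta$ small and then $N_1$ large to absorb the last two terms. Hence $\epsilon\le CK^{-r-2}N^{-2r-2}$, which proves the first claim.

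**Step 4: Recover the baseline.** On $I_j$, let $P=p\circ x$ be the $L^2(I_j)$ projection of $f-\widetilde f$ onto polynomials in $x$ of degree at most $N$.

Under $v=\sin^2(\theta/2)$, equation (8) gives $|dt/d\theta|\le C/K$. Thus $f-\widetilde f$ is an even periodic function of $\theta$ with $r$-Hölder constant $CK^{-r}$. Jackson's theorem approximates it uniformly within $C(KN)^{-r}$ by a cosine polynomial of degree $N$, which is a polynomial in $x$. Therefore
$$\|f-\widetilde f-P\|_{L^2(I_j)}\le CK^{-1/2}(KN)^{-r}.$$
By (9), (10) and (14),
$$\|P\|_{L^2(I_j)}^2=\int_{I_j}P(f-\widetilde f)\le C\{\epsilon K^2N^2+(KN)^{-8}\}K^{-1/2}\|P\|_{L^2(I_j)}.$$
Summing over $j$ and using Step 3 gives $\|f-\widetilde f\|_2\le C(KN)^{-r}$. Finally, $a-\widetilde a=\log(f/\widetilde f)+O(\epsilon+\Delta)$. □

### D.4 Upper bounds in Theorems 3 and 4

Steps 1–4 work over the compact class $\mathcal H\times\mathcal U$. Step 5 removes the localisation.

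**Step 1: Estimate the shape.** By (11), each moment $\sum_jm_j(w^\alpha)$ with $|\alpha|\le N_0$ is estimated with expected error $O(n^{-1/2})$. Choose a hazard minimising the largest discrepancy from these estimates. Lemma 7 proves Theorem 4(1).

**Step 2: Treat coarse grids.** When $L\ge2$ and $n$ is large, $L\log(KL)\le2\log n$. Hence, for a small constant $c_1$, the degree $N=\lfloor c_1L\rfloor$ satisfies $(KN)^{C_1N}\le n^{1/5}$. Fix $L_0\ge21$ so that $L\ge L_0$ implies $N\ge N_1$.

Suppose $L\ge L_0$, so $K\le n^{1/20}$. Choose the hazard minimising $\sum_j\|\widehat\Lambda_j-\Lambda_j\|_1$. By (11), its distance from the truth satisfies
$$\mathbb E\Delta\le C(K\log^dn/n)^{1/2}\le Cn^{-2/5}.$$
Lemma 9 therefore applies except with probability $Cn^{-1/5}\le CK^{-3}L^{-4}$. The losses are bounded, so Lemma 9 and (7) give both upper bounds.

**Step 3: Form block estimates.** For any $K'\le K$, merge the intervals into $K'$ consecutive blocks $A$ with lengths in $[1/(2K'),2/K']$. Equations (11) and (12) estimate
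$$\bar m_A=\frac1{|A|}\int_A(1,b)\,\omega(b)e^a\,dt$$
with error $\zeta_A+\varrho_A$. The $\zeta_A$ are centred and uncorrelated, with $\mathbb E|\zeta_A|^2\le CK'/n$. Also $\mathbb E|\varrho_A|\le C\log^dn/n$.

The map $(y_0,y)\mapsto(\log\{y_0/\omega(y/y_0)\},\,y/y_0)$ recovers $(a,b)$ from the integrand. Modify it to be smooth and compactly supported, leaving it unchanged near all possible values and averages of the integrand. Applying it to the block estimates gives bounded step functions $(\check a,\check b)$. By the Lipschitz property and boundedness,
$$\mathbb E\big(\|\check a-a\|_2^2+\|\check b-b\|_2^2\big)\le C\{K'^{-2r}+(K'+\log^dn)/n\}.$$
When $L<L_0$, taking $K'=\min(K,\lfloor n^{1/(2r+1)}\rfloor)$ proves the upper bound in (5).

For the effects, instead take $K'=\min(K,\lfloor\sqrt n\rfloor)$. Remove $\varrho_A$ by the Lipschitz bound and expand to second order in $\zeta_A$. With $\bar b_A$ the unweighted block average,
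$$\check b_A=\bar b_A+\beta_A+\zeta_A'+\varrho_A',\qquad \mathbb E|\zeta_A'|^2\le\frac{CK'}n,\qquad \mathbb E|\varrho_A'|\le\frac C{\sqrt n}. \tag{16}$$
The $\zeta_A'$ are again centred and uncorrelated. The bias $\beta_A$ is the difference between the $\omega(b)e^a$-weighted and unweighted averages of $b$, so
$$|\beta_A|\le C\big(K'^{-r}+\operatorname{osc}_Ab\big)\frac1{|A|}\int_A|b-\bar b_A|. \tag{17}$$
Equations (16) and (17) hold for any bounded $b$.

**Step 4: Estimate the clock on fine grids.** Suppose $L<L_0$, so $K'\to\infty$. Let $\Phi(B)$ consist of $B^\sharp$ and the averages of $b$ over $[0,u]$ and $[1-u',1]$.

At $u=u'=0$, the derivative of $\Phi$ at $B_*$ is injective. Indeed, a direction preserving the shape has the form $(\alpha+\beta x)B_*'$, and it vanishes at both $\pm1$ only if it is zero. After shrinking $\mathcal U$, the maps $\Phi$ therefore have uniformly Lipschitz inverses for all $u,u'\le u_0$, where $u_0>0$ is a constant.

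Take the two windows to be unions of blocks, with $u\asymp u'$. Since $|b'(t)|\le C\min(t,1-t)$, equations (16) and (17) estimate both averages with expected error at most
$$C\{uK'^{-r-1}+(nu)^{-1/2}\}.$$
Choose $u\asymp\min[u_0,\max\{1/K',(K'^{2r+2}/n)^{1/3}\}]$. The error is then at most
$$C\{K'^{-r-2}+(nK'^{r+1})^{-1/3}+n^{-1/2}\}\le C\rho_{n,K}.$$
Fit $\Phi(B)$ by minimum distance to these averages and the shape estimate from Step 1. This gives the local upper bound in (4), and hence in Theorem 4(2).

**Step 5: Remove the localisation.** Cover $\mathcal B$ by the interiors of finitely many balls $\mathcal U$. Choose $\delta>0$ so that the $\delta$-neighbourhood of each point of $\mathcal B$ lies in one of them.

Pool the $\Lambda_j$ on each side of $\tau=\lfloor K/2\rfloor/K\in[1/3,1/2]$. By Steps 1–2 of Appendix B.2, the two pooled functions identify every regular $B$. By compactness of $\mathcal H$, $\mathcal B$ and the range of $\tau$, effects at distance at least $\delta$ give pooled functions at $L^1$ distance at least $c$.

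By (11) and Markov's inequality, a minimum-distance fit to the pooled estimates is within $\delta$ of $B$, except with probability $C\log^dn/n$. Use this fit to select a ball, and apply that ball's estimator. On success, the loss is at most the sum of the losses of the finitely many estimators whose balls contain $B$. The failure contribution is negligible. □

### D.5 Lower bounds in Theorems 3 and 4

The following lemma hides a change of clock inside the baseline.

**Lemma 10.** *Suppose $\sup_{X_j}|\sigma|\le\delta|X_j|K^{-r}N^{-2r-2}$ with $\delta\le1$. There is a function $g$ on $\bar I_j$, vanishing at both ends and with $r$-Hölder seminorm at most $C\delta$, such that*
$$\int_{I_j}p(x+\sigma(x))\,dt=\int_{I_j}p(x)(1+g)\,dt\qquad\text{whenever }\deg p\le N. \tag{18}$$

*Proof.* Let $\mathcal G$ contain the functions vanishing at both ends with seminorm at most one. For $P=p\circ x\ne0$, let $E$ consist of its zeros and the endpoints of $I_j$. Put $h=c/(KN^2)$. For small $c$, (9) gives
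$$\int_{\operatorname{dist}(t,E)\le h}|P|\le2h\sup|P|+h\int|P'|\le\tfrac12\|p\|_{(j)}.$$
The function $\frac12\operatorname{sign}(P)\min\{\operatorname{dist}(t,E),h\}^r$ belongs to $\mathcal G$. Hence
$$\sup_{g\in\mathcal G}\int Pg\ge\tfrac14h^r\|p\|_{(j)}.$$

By (10), the linear functional $p\mapsto\int_{I_j}\{p(x+\sigma)-p(x)\}dt$ is bounded by $C\delta h^r\|p\|_{(j)}$. The functionals $p\mapsto\int Pg$ with $g\in\mathcal G$ form a compact convex set in a finite-dimensional space. By the separating-hyperplane theorem, a $C\delta$ multiple of this set contains the first functional. □

Gluing such functions across intervals at most doubles the seminorm. For small $\delta$, the glued function satisfies $\log(1+g)\in\mathcal H$.

**Step 1: Bound the divergence.** Given $R_j=1$ and $Z$, the label $D_j$ is distributed as the indicator that a Poisson variable with mean $\Lambda_j(Z)$ is positive. Data processing and the chain rule bound the one-subject divergence by
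$$\mathrm{KL}\le\sum_j\mathbb E\frac{(\Lambda_j-\widetilde\Lambda_j)^2}{\widetilde\Lambda_j}\le CK\sum_j\mathbb E\,e^{C|Z|}(\Lambda_j-\widetilde\Lambda_j)^2. \tag{19}$$
In particular, interval $j$ contributes at most $C\int_{I_j}(|a-\widetilde a|^2+|b-\widetilde b|^2)$.

For $B_*$ interior to the effect class, compare the hypotheses
$$(a,b)=\big(0,\;B_*(x+\sigma(x))\big),\qquad(\widetilde a,\widetilde b)=\big(\log(1+g),\;B_*(x)\big).$$
Call interval $j$ *matched* if (18) holds and $|\sigma|\le|X_j|$ on $X_j$.

On a matched interval, expand $y\mapsto e^{B_*(y)^\top z}$ to degree $N$ about a point of $X_j$. The polynomial part cancels. For large $N$, Cauchy's estimate on a circle of radius $N^{1/(2\nu)}$ gives
$$|\Lambda_j(z)-\widetilde\Lambda_j(z)|\le\frac1K\left(\frac C{KN^{1/(2\nu)}}\right)^Ne^{C\sqrt N|z|}.$$
Since $\mathbb Ee^{C\sqrt N|Z|}\le e^{C'N}$, the matched intervals together contribute at most $\{C/(KN^{1/(2\nu)})\}^{2N}$ to (19).

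For large $n$, we have $L\log(KL)\ge\frac12\log n$. Taking $N=\lceil C_2L\rceil$ with $C_2$ large thus makes this contribution at most $n^{-2}$. We use this $N$ below.

**Step 2: Perturb the clock.** Let $\sigma(x)=\epsilon(\alpha+\beta x)$ for a fixed nonzero $(\alpha,\beta)$. Each of the following choices keeps the $n$-subject divergence bounded.

- Take $\epsilon=cn^{-1/2}$ and $g=0$.
- Take $\epsilon=cK^{-r-2}N^{-2r-2}$. Lemma 10 matches every interval.
- If $K\ge n^{1/8}$, then $N=O(1)$. Take $\epsilon=c(nK^{r+1})^{-1/3}$ and put $u=(K^{2r+2}/n)^{1/3}$. Lemma 10 matches all intervals with $\min(j,K+1-j)\ge Ku$. Set $g=0$ on the others. Their total length is at most $2u$, so they contribute at most $Cn\epsilon^2u=O(c^2)$.

If $K<n^{1/8}$, the middle term of $\rho_{n,K}$ is at most $n^{-1/24}L^4$ times the last term and can be ignored.

The two effects differ by order $\epsilon$, as do the two values of $\varphi$ for the direction in Theorem 4(2). Le Cam's two-point bound (Tsybakov, 2009, Chapter 2) proves the lower bounds in (4) and Theorem 4(2).

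**Step 3: Perturb only the baseline.** Set $\sigma=0$. In each $I_j$, place $2N+2$ disjoint bumps $c(h-|t-t_i|)_+^r$, where $h=1/\{4K(N+1)\}$.

Equation (18) imposes $N+1$ homogeneous linear constraints on their coefficients. An extreme point of the corresponding section of $[-1,1]^{2N+2}$ has at least $N+1$ coordinates equal to $\pm1$. This produces an admissible $g$ that matches every interval and has $\|g\|_2\ge c(KN)^{-r}$. Le Cam's bound and (7) give the term $(KL)^{-2r}$.

Finally, place $m\asymp n^{1/(2r+1)}$ such bumps across $[0,1]$, with arbitrary signs. Flipping one sign has squared $L^2$ size of order $m^{-2r-1}$ and, by (19), bounded $n$-subject divergence. Assouad's lemma gives risk at least $cm^{-2r}$. This completes (5). □

### D.6 Proof of Theorem 5

**Upper bound.** Use (16) with $K'=\min(K,\lfloor\sqrt n\rfloor)$, and let $\mathsf A$ denote block averaging. Put $\gamma=\min(s-1,r)$. Members of $\mathcal W^s$ are uniformly bounded and satisfy $\|b'\|_2\le C$ and $\operatorname{osc}_Ab\le C|A|^\gamma$. Equation (17) and Poincaré's inequality give
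$$\|\beta\|_2\le CK'^{-\gamma}\|b-\mathsf Ab\|_2\le CK'^{-\min(s,r+1)}.$$

Let $V$ be the span of the first $M=\min(\lceil n^{1/(2s+1)}\rceil,\lceil K'/4\rceil)$ cosine modes. For $u\in V$,
$$\|u-\mathsf Au\|_2\le\frac2{\pi K'}\|u'\|_2\le\tfrac12\|u\|_2.$$
Choose $\widehat b\in V^d$ to minimise $\|\mathsf A\widehat b-\check b\|_2$. Let $\Pi$ be the orthogonal projection onto $(\mathsf AV)^d$, and let $b_M$ be the cosine truncation of $b$. Then
$$\|\widehat b-b_M\|_2\le2\|\Pi\{\mathsf A(b-b_M)+\beta+\zeta'+\varrho'\}\|_2.$$

Uncorrelatedness gives $\mathbb E\|\Pi\zeta'\|_2^2\le CM/n$. Unit vectors in $\mathsf AV$ have supremum norm at most $C\sqrt M$, so $\mathbb E\|\Pi\varrho'\|_2\le C\sqrt{M/n}$. The total expected error is therefore at most
$$C\{M^{-s}+K'^{-\min(s,r+1)}+\sqrt{M/n}\},$$
which has the order in (6).

**Lower bound.** Let $e_1$ be a coordinate vector. We use three constructions.

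1. With $a=0$, the effects $\pm cK^{-s}e_1\cos(\pi Kt)$ have identical measures $\mu_j$. This gives $K^{-s}$.
2. Take $B_*(x)=ce_1x$ and $\sigma(x)=\epsilon(1-x^2)$. Both hypotheses in Step 1 of Appendix D.5 then have effects in $\mathcal W^s$. On $X_j$ we have $1-x^2\le CK|X_j|$, and $K\ge n^{\epsilon_0}$ implies $N=O(1)$. Lemma 10 therefore matches every interval with $\epsilon=c'K^{-r-1}$. Le Cam's bound gives $K^{-r-1}$.
3. With $a=0$, give the first $m\asymp n^{1/(2s+1)}$ modes the coefficients $\pm cn^{-1/2}e_1$. By (19) and Assouad's lemma, the expected $\ell^1$ coefficient error is at least $cm/\sqrt n$. The expected $L^2$ error is thus at least $c\sqrt{m/n}\asymp n^{-s/(2s+1)}$.

Together these match the upper bound. □
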